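\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\reals}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Online Learning of Quantum States, One Eigenvector at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose an adversary names two-outcome measurements $E_1,E_2,\dotsc$, and we must
guess the probability that each one accepts an unknown $n$-qubit state before
being told an approximation to it. Aaronson, Chen, Hazan, Kale, and Nayak showed
that our guess need be off by more than $\varepsilon$ only
$\operatorname{O}(n/\varepsilon^2)$ times, and that regret
$\operatorname{O}(\sqrt{Tn}\,)$ over $T$ rounds is achievable even for arbitrary
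data. We give a simpler proof of both theorems. The existing arguments handle
non-commutativity with tools such as the Golden--Thompson inequality, the quantum
Pinsker inequality, or second derivatives of matrix functions. We use instead the
fact that, on an eigenvector of $A+X$ with eigenvalue $\lambda$, the matrix $X$
agrees with $\lambda\I-A$, which commutes with $A$. The only matrix analysis
required is the spectral theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A mixed state $\rho$ of $n$ qubits has exponentially many parameters. How much
data do we need if we only want to predict how it responds to the measurements we
encounter? When these are drawn independently from a fixed distribution,
\citet{aar07} showed that a number of examples linear in $n$ is enough.
\citet{achkn} then removed the distributional assumption: even against an
adaptive adversary, the number of bad predictions can be kept linear in $n$.
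Their learner is now a standard component of protocols for shadow tomography
(see, for example, \citealp{copw}).

If all the measurements commute, this is a classical fact about multiplicative
weights, whose proof needs little beyond $1+x\le e^x$. Can the quantum statement
be proved with equally modest means? We show that it can. Here are the two main
theorems of \citet{achkn}, with the constants that our proof gives. The model is
defined in Section~\ref{sec:prelim}.

\begin{theorem}
\label{thm:mistakes}
For every $n\ge1$ and $\varepsilon>0$ there is an explicit learner with the
following guarantee. Let $\rho$ be any $n$-qubit state, and present the learner
with any two-outcome measurements $E_1,E_2,\dotsc$ and feedback $b_1,b_2,\dotsc$
satisfying $|b_t-\trace(E_t\rho)|\le\varepsilon/3$. Then its hypothesis states
$\omega_t$ obey $|\trace(E_t\omega_t)-\trace(E_t\rho)|\le\varepsilon$ in all but
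at most $18(\log2)\,n/\varepsilon^2$ rounds.
\end{theorem}

In the second theorem, the data need not come from any state.

\begin{theorem}
\label{thm:regret}
For every $n\ge1$ and $L>0$ there is an explicit learner whose regret, against
adaptively chosen two-outcome measurements on $n$ qubits and convex
$L$-Lipschitz losses, satisfies
\[
R_T\le 2L\sqrt{(\log2)\,Tn}\qquad\text{for all } T\ge1\enspace.
\]
This covers $L_1$ loss with $L=1$, and $L_2$ loss with $L=2$.
\end{theorem}

The constant in Theorem~\ref{thm:regret} equals the best one stated by
\citet[Theorem~4]{achkn}. Their step size depends on $T$, while the learner here
does not need to know $T$.

It helps to see where the work lies in the earlier proofs. \citet{achkn} reach
these rates in two ways. One analyzes Regularized Follow-the-Leader. It needs the
quantum Pinsker inequality, a proof that the minimizers are positive definite,
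and an optimality condition over complex matrices. The other quotes the regret
bound for Matrix Multiplicative Weights (MMW; \citealp{tsuda,wk,ak}). Their
remaining approaches, by postselection and by sequential fat-shattering
dimension, give weaker bounds.

The MMW route is the shortest we know of in the literature, but its difficulty
sits inside the inequality $\trace e^{A+X}\le\trace(e^Ae^X)$ of \citet{golden}
and \citet{thompson}, on which the recent refinement by \citet{glwz} also
depends. The usual proof of that inequality combines the Lie product formula with
an inequality for traces of long matrix products \citep[see][]{ft}. Other proofs
use pinching of tensor powers and operator monotonicity \citep{sbt}, or a
non-commutative binomial theorem \citep{km}. One can also analyze MMW by
computing and bounding the Hessian of $A\mapsto\log\trace e^A$
\citep{nesterov,cdst}, which requires differentiating a matrix function twice in
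a non-commuting direction.

Our approach keeps the MMW algorithm and drops all of these tools. The usual
analysis applies Golden--Thompson and at once replaces $e^X$ by a quadratic, so
it can tolerate an error of second order in $X$. It is therefore enough to know
that
\begin{equation}
\label{eq:key}
\bigl(1-\|X\|^2\bigr)\trace e^{A+X}\;\le\;\trace\!\left(e^A(\I+X/2)^2\right)
\end{equation}
for Hermitian $A$ and $X$, and this is much easier to prove. Write the right side
as the trace of $(\I+X/2)\,e^A(\I+X/2)$, and compute it in an eigenbasis of
$A+X$. Each copy of $X$ then stands next to an eigenvector, where it may be
replaced by $\lambda\I-A$. Only the single matrix $A$ remains, and the inequality
becomes one about real numbers.

The closest earlier idea is the \emph{generalized Klein inequality\/}
\citep[Proposition~3]{petz}, which turns certain inequalities in two real
variables into trace inequalities. \citet[Section~3.4]{mjcft} used it to prove a
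``mean value trace inequality'', and thereby obtained matrix concentration bounds
without Golden--Thompson. Inequality~\eqref{eq:key} is a close relative of
theirs, and can also be derived from the generalized Klein inequality. What we
contribute is the choice of~\eqref{eq:key}, its direct proof, and its use in
online learning. The surrounding steps are known. The potential argument is the
classical one for exponential weights \citep[Chapter~2]{cbl}, decreasing step
sizes are handled by a standard use of power means (see, e.g., \citealp{go}), and
the reductions to linear regret follow \citet{achkn}. We prove these steps too,
so no result cited in this paper is needed to check it.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes the notation and the model.
Section~\ref{sec:online} states the algorithm and its guarantee, and derives
Theorems~\ref{thm:mistakes} and~\ref{thm:regret}. Section~\ref{sec:open} raises
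two questions. Inequality~\eqref{eq:key} is proved in Appendix~\ref{app:lemma},
and the guarantee in Appendix~\ref{app:mmw}.

\section{Preliminaries and definitions}
\label{sec:prelim}

Put $d\coloneqq2^n$. All matrices are complex and $d\times d$, and logarithms are
natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral
norm of a matrix, and $A\succeq B$ if $A-B$ is positive semi-definite. A
\emph{state\/} is a matrix $\rho\succeq0$ of trace~$1$. A \emph{two-outcome
measurement\/} is a Hermitian matrix $E$ with $0\preceq E\preceq\I$; it accepts
$\rho$ with probability $\trace(E\rho)$. Note that $\|2E-\I\|\le1$.

We use two facts about a Hermitian matrix $Y$, both immediate in a basis that
diagonalizes it. If $f\ge g$ on $\reals$, then $f(Y)\succeq g(Y)$. And for any
state $\rho$, the number $\trace(Y\rho)$ is at most the largest eigenvalue
$\lambda_{\max}(Y)$.

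\paragraph{Online learning and regret.}
In round $t$ the learner commits to a state $\omega_t$. The adversary, who may
know $\omega_t$ and the whole history, then reveals a measurement $E_t$ and a
convex loss function $\ell_t:[0,1]\to\reals$. We take $\ell_t$ to be
$L$-Lipschitz, so that at every $z\in[0,1]$ it has a sub-derivative $\ell_t'(z)$
with $|\ell_t'(z)|\le L$. The main examples are $L_1$ loss $|z-b_t|$ and $L_2$
loss $(z-b_t)^2$, with $b_t\in[0,1]$. The \emph{regret\/} after $T$ rounds is
\[
R_T\coloneqq\max_{\text{states }\varphi}\;\sum_{t=1}^T
\bigl[\ell_t(\trace(E_t\omega_t))-\ell_t(\trace(E_t\varphi))\bigr]\enspace.
\]

\paragraph{Online mistake bounds.}
In this variant a state $\rho$ is fixed and hidden. In place of a loss function,
the adversary reveals a number $b_t$ within $\varepsilon/3$ of $\trace(E_t\rho)$.
Round $t$ is a \emph{mistake\/} if
$|\trace(E_t\omega_t)-\trace(E_t\rho)|>\varepsilon$.

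\section{Online learning of quantum states}
\label{sec:online}

Both learners call the same algorithm, with different inputs.

\subsection{Matrix Multiplicative Weights}

\begin{algorithm}[H]
\caption{MMW with non-increasing step sizes}
\label{alg:mmw}
\begin{algorithmic}[1]
\STATE Input: step sizes $\frac12\ge\eta_1\ge\eta_2\ge\dotsb>0$. Let $S_0\coloneqq0$.
\FOR{$t=1,2,\dotsc$}
\STATE Output the state $\omega_t\coloneqq e^{\eta_tS_{t-1}}/\trace e^{\eta_tS_{t-1}}$.
\STATE Receive a Hermitian matrix $G_t$ with $\|G_t\|\le1$, and let $S_t\coloneqq S_{t-1}+G_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:mmw}
For every $T\ge1$ and every state $\varphi$, Algorithm~\ref{alg:mmw} satisfies
\[
\sum_{t=1}^T\trace\bigl(G_t(\varphi-\omega_t)\bigr)
\;\le\;\frac{\log d}{\eta_T}+2\sum_{t=1}^T\eta_t\enspace.
\]
\end{theorem}

We prove this from~\eqref{eq:key} in Appendix~\ref{app:mmw}.

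\paragraph{Remark 1:} The algorithm is deterministic and the bound holds for
every sequence $G_1,G_2,\dotsc$, so adaptive adversaries need no separate
treatment.

\subsection{Proof of Theorem~\ref{thm:mistakes}}

We may assume $\varepsilon<1$, since otherwise there are no mistakes. Use
Algorithm~\ref{alg:mmw} with the constant step size $\varepsilon/6$, and in round
$t$ let $\omega_t$ be its current output. Put
$\delta_t\coloneqq b_t-\trace(E_t\omega_t)$. If $|\delta_t|\le2\varepsilon/3$,
leave the algorithm where it is; by the triangle inequality, this round is not a
mistake. Otherwise \emph{update\/}: advance the algorithm one step on the matrix
$G\coloneqq\operatorname{sgn}(\delta_t)(2E_t-\I)$. As $\rho-\omega_t$ has trace
zero, at every update
\[
\trace\bigl(G(\rho-\omega_t)\bigr)
=2|\delta_t|+2\operatorname{sgn}(\delta_t)\bigl(\trace(E_t\rho)-b_t\bigr)
\ge\frac{2\varepsilon}{3}\enspace.
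\]
After $m$ updates, Theorem~\ref{thm:mmw} with $\varphi=\rho$ therefore gives
\[
\frac{2\varepsilon m}{3}\le\frac{6\log d}{\varepsilon}+\frac{\varepsilon m}{3}\enspace,
\]
that is, $m\le18(\log d)/\varepsilon^2$. Every mistake causes an update, so the
same bound holds for the number of mistakes. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

Let $g_t\coloneqq\ell_t'(\trace(E_t\omega_t))$, and run Algorithm~\ref{alg:mmw}
with
\[
G_t\coloneqq\frac{g_t}{L}\,(\I-2E_t)\enspace,\qquad
\eta_t\coloneqq\frac12\min\left\{1,\sqrt{\frac{\log d}{t}}\right\}\enspace.
\]
For any state $\varphi$, convexity gives
\[
\ell_t(\trace(E_t\omega_t))-\ell_t(\trace(E_t\varphi))
\le g_t\trace\bigl(E_t(\omega_t-\varphi)\bigr)
=\frac L2\trace\bigl(G_t(\varphi-\omega_t)\bigr)\enspace.
\]
If $T\ge\log d$, then Theorem~\ref{thm:mmw} and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$
yield
\[
R_T\le\frac L2\left(2\sqrt{T\log d}+2\sqrt{T\log d}\,\right)=2L\sqrt{T\log d}\enspace.
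\]
If $T<\log d$, the Lipschitz condition alone gives
$R_T\le LT\le L\sqrt{T\log d}$. \qed

\section{Open Problems}
\label{sec:open}

The right side of~\eqref{eq:key} suggests a cheaper update: replace $\omega$ by
$(\I+X/2)\,\omega\,(\I+X/2)$ and normalize, which amounts to postselecting on a
weak measurement. Our proof compares only the traces of the two unnormalized
updates, and says nothing about iterating the cheaper one. For which sequences of
measurements does it have small regret? For its pure-state analogue, Oja's
algorithm, \citet{garber} treats inputs with a common eigenvector. Our argument
also leaves untouched a question of \citet{achkn}: for which classes of states
and measurements can the learner run in time polynomial in $n$?

\appendix

\section{Auxiliary Lemma}
\label{app:lemma}

\begin{lemma}
\label{lem:key}
For all Hermitian $A$ and $X$,
\[
\bigl(1-\|X\|^2\bigr)\trace e^{A+X}\le\trace\!\left(e^A(\I+X/2)^2\right)\enspace.
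\]
\end{lemma}

\begin{proof}
Every real $y$ satisfies
\begin{equation}
\label{eq:scalar}
(1+y/2)^2\,e^{-y}\ge1-y^2\enspace.
\end{equation}
For $|y|<1$ this is the product of $(1+y/2)^2\ge1+y$ and $e^{-y}\ge1-y$, and for
$|y|\ge1$ the right side is at most $0$.

Let $v$ be a unit eigenvector of $A+X$ with eigenvalue $\lambda$, and put
$Y\coloneqq\lambda\I-A$. Then $Xv=Yv$ and $e^A=e^\lambda e^{-Y}$.
Applying~\eqref{eq:scalar} to the Hermitian matrix $Y$,
\begin{align*}
v^\dagger(\I+X/2)\,e^A\,(\I+X/2)\,v
&=e^\lambda\,v^\dagger(\I+Y/2)\,e^{-Y}(\I+Y/2)\,v\\
&\ge e^\lambda\,v^\dagger(\I-Y^2)\,v
\;=\;e^\lambda\bigl(1-\|Xv\|^2\bigr)
\;\ge\;e^\lambda\bigl(1-\|X\|^2\bigr)\enspace.
\end{align*}
Now sum over an orthonormal eigenbasis of $A+X$, and use cyclicity of the trace.
\end{proof}

\section{Proof of Theorem~\ref{thm:mmw}}
\label{app:mmw}

\begin{proof}[Proof of Theorem~\ref{thm:mmw}]
Fix $t$ and write $\eta=\eta_t$. Lemma~\ref{lem:key} with $A=\eta S_{t-1}$ and
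$X=\eta G_t$, together with $\trace(G_t^2\omega_t)\le1$, gives
\[
\frac{\trace e^{\eta S_t}}{\trace e^{\eta S_{t-1}}}
\le\frac{1+\eta\trace(G_t\omega_t)+\eta^2/4}{1-\eta^2}
\le\exp\!\left(\eta\trace(G_t\omega_t)+2\eta^2\right)\enspace.
\]
The second step uses $1/(1-\eta^2)\le1+\frac43\eta^2$ for $\eta\le\frac12$, then
$1+x\le e^x$ twice, and $\frac14+\frac43<2$. In terms of the potential
$\Phi_\eta(S)\coloneqq\frac1\eta\log\!\left(\frac1d\trace e^{\eta S}\right)$,
this says that
\[
\Phi_{\eta_t}(S_t)\le\Phi_{\eta_t}(S_{t-1})+\trace(G_t\omega_t)+2\eta_t\enspace.
\]
The first term on the right is $0$ for $t=1$, and at most
$\Phi_{\eta_{t-1}}(S_{t-1})$ for $t\ge2$. Indeed, $e^{\Phi_\eta(S)}$ is the power
mean of order $\eta$ of the eigenvalues of $e^S$, which is non-decreasing in
$\eta$ by Jensen's inequality. So the bounds telescope to
\[
\Phi_{\eta_T}(S_T)\le\sum_{t=1}^T\trace(G_t\omega_t)+2\sum_{t=1}^T\eta_t\enspace.
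\]
On the other hand, keeping only the largest eigenvalue in the trace,
\[
\Phi_{\eta_T}(S_T)\ge\lambda_{\max}(S_T)-\frac{\log d}{\eta_T}
\ge\sum_{t=1}^T\trace(G_t\varphi)-\frac{\log d}{\eta_T}\enspace.
\]
The last two displays together give the theorem.
\end{proof}

\end{document}
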